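# Contrast-GKnock: The sample cost of stability selection with fixed-X knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stab-GKnock procedure builds one fixed-X knockoff matrix and then scores $p$ features on $L$ random splits of the $n$ observations. We ask how many splits a knockoff construction can serve at once, and show that the answer is about $n/p$. The original procedure does not control the false discovery rate (FDR), which can tend to one even with uniformly random knockoffs. For a generic linear design with $n\le (L+1)(p-1)$, every construction that is exchangeable over all the splits merely copies the original features, even if it is randomized or nonlinear. Conversely, we construct knockoffs with finite-sample FDR control from $(L+2)p$ observations, without knowledge of the noise level. For Gaussian designs and coin-toss splits, their effective sample size is asymptotically $n-Lp$, which is optimal. The results extend to partially linear models with a spline component.

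## 1 Introduction

The fixed-X knockoff filter (Barber and Candès, 2015) controls the FDR in Gaussian regression without a model for the covariates. In exchange, its statistics may use the data only through full-sample inner products. This excludes cross-validation, as Spector and Janson (2022) point out. It also excludes stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013), which checks whether a finding persists when observations are left out.

Su et al. (2023), following Yuan et al. (2022), combine knockoffs with stability selection for partially linear models. Their Stab-GKnock procedure records how often a feature is selected in both halves of a random split, and subtracts the same frequency for its knockoff. They state a finite-sample FDR guarantee and recommend $L=100$ splits. However, their knockoffs are matched to the features on the full sample only. This raises the question studied here: *can knockoffs be matched on all the half-samples at once, and at what cost?*

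Existing results do not settle this question. Model-X knockoffs allow arbitrary use of the rows, but need a model for the covariates (Candès et al., 2018; Huang and Janson, 2020). Barber and Candès (2019) use a single split for screening. Ren and Barber (2024) aggregate separately valid knockoff runs, while the multi-split method of Nir and Keinan (2026) has no FDR guarantee. Group knockoffs (Dai and Barber, 2016) could be applied to the $(L+1)p$ columns obtained by restricting the features to the subsamples, but would use about $2(L+1)p$ observations. The closest negative results are those of Li and Fithian (2021), which bound the power of full-sample knockoffs under unfavorable correlations. The obstruction found here is present even for independent features.

Our answer has three parts.

1. The sign-flip and FDR claims of Su et al. (2023, Lemma 1 and Theorem 3) are false as stated. The FDR can tend to one (Theorem 1).
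2. For every possible construction, each random split uses up about $p$ observations (Theorems 2 and 3).
3. A new procedure, Contrast-GKnock, controls the FDR in finite samples and attains this bound to first order (Theorems 4–6 and Corollary 1).

Section 2 sets up the problem. Section 3 gives the negative results, and Section 4 gives the procedure and its guarantees. Section 5 concludes. All proofs are in the Supplementary material at the end of the paper.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $1_I$ for the indicator vector of $I\subset[n]$, and $\circ$ for the entrywise product. For a matrix $A$, $A_j$ is its $j$th column and $A(I)$ is its restriction to the rows in $I$. The projection onto a subspace $N$ is $P_N$, and $P_N^\perp=I_n-P_N$. The *leverage* of a matrix is the largest diagonal entry of the projection onto its column space. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard normal distribution function.

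### 2.1 Review of fixed-X knockoffs

Given statistics $W_1,\dots,W_p$ and $q\in(0,1)$, the knockoff+ rule selects $\{j:W_j\ge\hat t\}$, where

$$
\hat t=\min\Big\{t\in\{|W_j|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le -t\}}{1\vee\#\{j:W_j\ge t\}}\le q\Big\}
$$

and $\min\emptyset=\infty$. The vector $W$ has the *sign-flip property* if negating any null coordinate leaves its law unchanged. In that case knockoff+ has FDR at most $q$ (Barber and Candès, 2015; Candès et al., 2018).

### 2.2 Recap: Projection and selection probabilities

We consider the partially linear model with its nonparametric part in a spline space:

$$
y=X\beta+Z\theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).
$$

Here $X$ is $n\times p$, and the $n\times K$ basis matrix $Z$ has full column rank and column space $\mathcal Z$. The linear model is the case $K=0$. Put $X^*=P_{\mathcal Z}^\perp X$, $y^*=P_{\mathcal Z}^\perp y$ and $\Sigma=X^{*\top}X^*$.

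Stab-GKnock takes a diagonal matrix $0\preceq S\preceq2\Sigma$ and an orthonormal $n\times p$ matrix $\widetilde U$ orthogonal to $X^*$. It forms

$$
\widetilde X=X^*(I_p-\Sigma^{-1}S)+\widetilde UC,\qquad C^\top C=2S-S\Sigma^{-1}S,
$$

where $C$ is the Cholesky factor. With $A=[X^*,\widetilde X]$, it minimizes

$$
\tfrac12\|y^*(I)-A(I)b\|^2+\tau\|b\|_1 \tag{2.1}
$$

on both halves of each split $(I_l,I_l^c)$, $l\le L$. Let $\Pi_k$ be the fraction of splits in which column $k$ is selected in both halves. The selection probability difference (SPD) statistic is $W_j=\Pi_j-\Pi_{j+p}$.

The splits are independent of each other and of the data. We call them *balanced* if each $I_l$ is uniform among sets of size $\lfloor n/2\rfloor$, as in Su et al. (2023). We call them *coin splits* if each observation joins $I_l$ by a fair coin toss.

### 2.3 Problem setup

Let $\mathcal I$ be a family of subsets of $[n]$ that contains $[n]$ and is chosen independently of $y$. Put

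$$
V=\operatorname{span}\{1_I:I\in\mathcal I\},\qquad d=\dim V.
$$

For $L$ splits, $\mathcal I$ consists of $[n]$ and the $2L$ halves. Then $V$ is spanned by the constant vector $1$ and the contrasts $w_l=1_{I_l}-1_{I_l^c}$.

A least-squares fit on $I$ depends on the response through the *scores*

$$
T_{Ij}=X_j^*(I)^\top y^*(I).
$$

Write $T_j=(T_{Ij})_{I\in\mathcal I}$, and write $T_{-j}$ for the scores of the other features.

A *knockoff scheme* is any rule that produces a second array $\widetilde T$ from $(X,Z,\mathcal I,y)$. It may be randomized or nonlinear, may treat each subsample differently, and may use $\sigma$. It is *valid* if exchanging $T_j$ and $\widetilde T_j$ preserves the law of $(T,\widetilde T)$, given $(X,Z,\mathcal I)$, whenever $\beta_j=0$.

A statistic $W$ is a function of $(T,\widetilde T)$, of quantities fixed before $y$ is drawn, and of independent random numbers. It is *antisymmetric* if exchanging $T_j$ and $\widetilde T_j$ negates $W_j$ and changes no other coordinate.

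A scheme is valid exactly when every antisymmetric statistic has the sign-flip property. One direction is immediate. For the other, let the magnitude of $W_j$ encode all the unordered pairs $\{T_k,\widetilde T_k\}$. Let its sign give the lexicographic order of $T_j$ and $\widetilde T_j$, with $W_j=0$ if they are equal.

## 3 Limits of subsampled knockoffs

### 3.1 The FDR of Stab-GKnock

We first show that matching on the full sample is not enough.

**Theorem 1 (Failure of FDR control).** *Let $\beta=0$, $\theta=0$ and $\sigma=1$, and suppose that the leverage of $Z$ tends to zero as $n\to\infty$. Scale the columns of $X^*$ to unit length. Run Stab-GKnock with knockoff+, a fixed number $L$ of balanced splits, $S=I_p$, and $\tau=c\sqrt{\log p}$ for some $0<c<1/\sqrt2$. Consider either of the following settings.*

*(a) $X$ has independent $N(0,1)$ entries, $\widetilde U$ is obtained by Gram–Schmidt orthogonalization of $e_1,\dots,e_p$ against $[X,Z]$, and $L\ge1$.*

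*(b) $X_j=(e_{2j-1}-e_{2j})/\sqrt2$, rows $2j-1$ and $2j$ of $Z$ are equal, $\widetilde U$ is uniform among the orthonormal matrices orthogonal to $[X,Z]$, and $L\ge2$.*

*Then, for every $q\in(0,1)$,*

$$
\lim_{p\to\infty}\lim_{n\to\infty}\mathrm{FDR}=1.
$$

The choice $S=I_p$ is the usual equicorrelated one; in (a) it is admissible with probability tending to one. After rescaling the columns to length $\sqrt n$, the penalty has the order $\lambda\asymp\sqrt{\log p/n}$ used by Su et al. (2023). Setting (a) shows that a Gaussian design offers no protection. Setting (b), a matched-pairs design, shows that randomizing the knockoff matrix does not repair the procedure.

### 3.2 A bound for every valid scheme

For $A\subset[p]$, define

$$
N(A)=\mathcal Z+\operatorname{span}\{v\circ X_k^*:v\in V,\ k\in A\}.
$$

Put $N_j=N([p]\setminus\{j\})$, and let

$$
\nu_j=n-\dim N_j,\qquad \rho_j=\|P_{N_j}^\perp X_j\|.
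$$

If $X$ has independent standard normal entries, then $\rho_j^2\sim\chi^2_{\nu_j}$ given the other columns and $\mathcal I$. Thus $\nu_j$ acts as an effective sample size for feature $j$.

**Theorem 2 (Information in a knockoff sign).** *For every valid scheme and every antisymmetric statistic,*

$$
\mathbb P(W_j>0)\le\Phi(|\beta_j|\rho_j/\sigma).
$$

*If $\nu_j=0$, then $\widetilde T_j=T_j$ and $W_j=0$ almost surely, whatever the value of $\beta$.*

A feature can be selected only if $W_j>0$, so Theorem 2 bounds the power. It holds even for statistics tuned with knowledge of $\beta$.

### 3.3 The cost of random splits

Put $\delta(b)=(n+1)^L\,2^{-L(b-K)/6}$. For coin splits, the factor $(n+1)^L$ may be omitted.

**Theorem 3 (Sample cost).** *Consider $L\ge24$ balanced or coin splits.*

*(a) Suppose $p-1\ge K+25$. With probability at least $1-\delta(p-1)$ over the splits, for Lebesgue-almost every $X$ and every $j$,*

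$$
\big(n-K-(L+1)(p-1)\big)_+\le\nu_j\le\big(n-K-(L+1)(p-1-K)\big)_+ .
$$

*(b) Suppose $b=\lceil p/3\rceil\ge K+25$ and $n\le K+(L+1)(b-K)$. With probability at least $1-\delta(b)$ over the splits, the following holds for almost every $X$. There is an antisymmetric statistic such that, for every scheme, valid or not, knockoff+ has*

$$
\mathrm{FDR}\ge\tfrac12\,\mathbb P\big(\#\{j:\widetilde T_j\ne T_j\}\ge1/q\big)\qquad\text{when }\beta=0 .
$$

For $K=0$, part (a) is an identity:

$$
\nu_j=\big(n-(L+1)(p-1)\big)_+ .
$$

For example, with $p=150$ and $L=100$, no valid scheme can select anything unless $n>15{,}049$. Su et al. (2023) use these values of $p$ and $L$ with $n=300$.

Part (b) shows that the order $Lp$ persists if we ask only for FDR control over all statistics. Knockoff+ cannot select anything unless at least $1/q$ knockoffs differ from their originals. For a knockoff matrix with $S\succ0$ and $p\ge1/q$, the lower bound equals $1/2$.

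## 4 Methodology

### 4.1 Knockoffs that share the subsampling noise

A half-sample score is half the sum of a full-sample score and a contrast score. We replace the full-sample part by a knockoff and give the feature and its knockoff the same contrast part.

**Step 1: Project out the contrasts.** Choose a complement $V_0$ of $\operatorname{span}\{1\}$ in $V$, and write $1_I=\pi_I1+v_I$ with $v_I\in V_0$. For splits we take $V_0=\operatorname{span}\{w_1,\dots,w_L\}$, so that $\pi_I=1/2$ for each half. Define

$$
N_0=\mathcal Z+\operatorname{span}\{v\circ X_k^*:v\in V_0,\ k\in[p]\},\qquad X^\circ=P_{N_0}^\perp X^*,\qquad Q=X^{\circ\top}X^\circ .
$$

**Condition 1 (Sample size).** $Q\succ0$ and $n\ge K+(d+1)p$.

For $L$ splits, $n\ge K+(L+2)p$ meets the second requirement.

**Step 2: Construct the knockoff scores.** Choose $S=\operatorname{diag}(s_j)$ with $0\prec S\preceq2Q$. Choose an orthonormal $n\times p$ matrix $\widetilde U$ orthogonal to $N_0$ and $X^*$, which exists by Condition 1. Put

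$$
\Delta=X^\circ Q^{-1}S-\widetilde UC,\qquad C^\top C=2S-SQ^{-1}S,
$$

$$
\widetilde T_{Ij}=T_{Ij}-\pi_I\,\Delta_j^\top y . \tag{4.1}
$$

The formula for $\Delta$ is that of Barber and Candès (2015), with $N_0$ treated as a nuisance space. Freestone et al. (2026) impose extra orthogonality constraints of this kind for a different purpose.

**Step 3: Select within each subsample.** With $\Sigma_I=X^*(I)^\top X^*(I)$, set

$$
G_I=\begin{pmatrix}\Sigma_I&\Sigma_I-\pi_IS\\ \Sigma_I-\pi_IS&\Sigma_I\end{pmatrix},\qquad R_I=(T_{I1},\dots,T_{Ip},\widetilde T_{I1},\dots,\widetilde T_{Ip})^\top .
$$

Then $\mathbb ER_I=G_I(\beta^\top,0)^\top$. The matrix $G_I$ is invariant under feature–knockoff exchanges, and it is positive definite if $S\prec2\pi_IQ$ (see S.4).

Apply to $(G_I,R_I)$ any selector that commutes with these exchanges. The analogue of (2.1) minimizes $\frac12b^\top G_Ib-b^\top R_I+\tau\|b\|_1$. The original features keep their actual subsample scores and Gram matrices.

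### 4.2 Contrast-GKnock algorithm

> **Algorithm 1.** Input: $(X,Z,y)$, the number of splits $L$, and the level $q$.
>
> 1. Draw all $L$ splits.
> 2. Compute $Q$, $\Delta$ and the knockoff scores (4.1).
> 3. Run the selector of Step 3 on both halves of every split.
> 4. Compute $W_j=\Pi_j-\Pi_{j+p}$ and apply knockoff+.

### 4.3 Theoretical results

**Theorem 4 (FDR control).** *Under Condition 1, the scheme (4.1) is valid for every $\sigma>0$. In particular, Algorithm 1 has $\mathrm{FDR}\le q$. Moreover, if $\beta_j\neq0$, the antisymmetric statistic $W_j=\operatorname{sign}(\beta_j)(T_{[n]j}-\widetilde T_{[n]j})$ satisfies*

$$
\mathbb P(W_j>0)=\Phi\big(|\beta_j|\sqrt{s_j/2}\,/\sigma\big).
$$

Theorem 4 holds for any family $\mathcal I$. For $k$ folds and their complements we have $d=k$, so it also gives exactly valid cross-validated statistics under Condition 1.

To compare Theorems 2 and 4, we need to know how large $S$ can be. The next result answers this for deterministic designs.

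**Condition 2 (Leverage).** $X^*$ has full column rank and leverage $h$, where $Lh\le\gamma$ for a constant $\gamma<1$. The leverage $\eta$ of $[X,Z]$ satisfies $\eta\log^3n\to0$.

**Theorem 5 (Efficiency).** *Under Condition 2 and coin splits, for every $\delta>0$,*

$$
\mathbb P\{Q\succeq(1-\gamma-\delta)\Sigma\}\to1 .
$$

Thus any matrix $S\succ0$ that is admissible for ordinary knockoffs remains admissible after multiplication by $1-\gamma-\delta$. This factor cannot be improved in general.

**Corollary 1 (Sharp phase transition).** *Let $X$ have independent $N(0,1)$ entries and use coin splits. Suppose that $\log n\ll p\ll n/\log^3n$, that $K=o(p)$, that $Z$ has leverage $o(\log^{-3}n)$, and that $Lp/n\to\gamma\in(0,\infty)$.*

*(a) If $\gamma>1$, then with probability tending to one no valid scheme selects any feature.*

*(b) If $\gamma<1$, then $\lambda_{\min}(Q)/n\to1-\gamma$ and $\max_j|\rho_j^2/n-(1-\gamma)|\to0$ in probability.*

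In case (b), the choice $S=2\lambda_{\min}(Q)I_p$ gives $s_j/2=(1+o_P(1))\rho_j^2$ for all $j$. The signal-to-noise ratio in Theorem 4 then matches the upper bound of Theorem 2, including the constant. Without splits, the corresponding value of $\rho_j^2$ is $(1+o_P(1))n$.

The next theorem gives a power guarantee for the SPD statistic itself, with thresholded least squares as the selector.

**Theorem 6 (Power).** *Assume Condition 1, and put $\lambda=\lambda_{\min}(Q)$ and $S=(\lambda/2)I_p$. On each half $I$, select the coordinates of $G_I^{-1}R_I$ that exceed $\tau$ in absolute value, where*

$$
\tau\ge6\sigma\sqrt{\log(4Lp)/\lambda}.
$$

*Suppose that at least $1/q$ coefficients are nonzero and that each of them exceeds $2\tau$ in absolute value. Then Algorithm 1 selects exactly the nonzero coefficients with probability at least $1-1/(4Lp)$.*

In Corollary 1(b), signals of order $\sigma\sqrt{\log(Lp)/(n-Lp)}$ therefore suffice.

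**Remark 1.** The cost arises from subsampling actual observations. Take $V_0=\{0\}$ and $A=[X^*,X^*-\Delta]$, and let $O$ be a uniformly random orthogonal map that fixes $\mathcal Z$ pointwise. For the reflections $H_j$ of S.4 and any null $j$,

$$
(OH_jA,\,Oy^*)\overset d=(OA,\,OH_jy^*)\overset d=(OA,\,Oy^*).
$$

Hence Stab-GKnock is valid on $(OA,Oy^*)$ as soon as $n\ge K+2p$. Huang and Janson (2020) use related invariance for Gaussian designs. Each rotated row mixes all the subjects, however, so the resulting frequencies no longer measure stability under the removal of observations.

## 5 Conclusion

A fixed-X knockoff construction can serve about $n/p$ random splits and no more. Ignoring the splits can destroy FDR control. Sharing the contrast scores restores it, at the optimal cost of $p$ observations per split.

Three limitations remain. The positive results assume homoskedastic Gaussian errors and do not address spline approximation error. Theorem 5 and Corollary 1 are proved for coin splits only, although Theorems 2–4 and 6 also cover balanced splits. Finally, the lower bounds concern constructions that protect every antisymmetric statistic. A particular statistic may still behave well on a particular design, so the simulations of Su et al. (2023) do not conflict with our results.

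## Supplementary material

### S.1 Proof of Theorem 1

Fix $p$ and let $n\to\infty$. The assumption on $Z$ implies $K=o(n)$. Let $\Gamma$ denote an $n\times p$ standard Gaussian matrix.

*Limits of the scores.* In (a), take $\Gamma=X$. Then $\|X^*-\Gamma/\sqrt n\|\to0$, $\Sigma\to I_p$ and $C\to I_p$ in probability. The first $p$ diagonal entries of the projection onto the span of $[X,Z]$ tend to zero, so $\|\widetilde X_j-e_j\|\to0$ in probability.

In (b), $X^*=X$ and $\widetilde X=\widetilde U$. Generating $\widetilde U$ by orthogonalizing $\Gamma$ gives $\|\widetilde X-\Gamma/\sqrt n\|\to0$ in probability.

In both settings, $A$ is therefore within $o_P(1)$ of a matrix with $p$ dense Gaussian columns and $p$ sparse columns with fixed disjoint supports. For each such column $a$ and each half $I$, we have $\|P_{\mathcal Z}(1_I\circ a)\|=o_P(1)$. We may thus replace $y^*$ by $\varepsilon$ in the scores.

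Given the columns and the splits, the scores are centered Gaussian. By the law of large numbers, the off-diagonal entries of every $A(I)^\top A(I)$ tend to zero, and the scores of different columns are asymptotically independent. On split $l$, the two scores of a dense column converge, jointly over $l$, to

$$
\big((z+\xi_l)/2,\ (z-\xi_l)/2\big),\qquad z,\xi_1,\dots,\xi_L\ \text{independent }N(0,1).
$$

The scores of a sparse column depend on one or two errors and on the membership indicators of their rows. These indicators converge to independent fair coins. No limiting score has an atom at $\pm\tau$.

*Reduction to thresholding.* Let $\hat b$ minimize (2.1). Comparison with $b=0$ gives

$$
\tau\|\hat b\|_1\le\tfrac12\|P_{\operatorname{span}A(I)}y^*(I)\|^2=O_P(1).
$$

By the optimality conditions, $\hat b_k\ne0$ if and only if

$$
\Big|A_k(I)^\top y^*(I)-\sum_{m\ne k}A_k(I)^\top A_m(I)\hat b_m\Big|>\tau .
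$$

The sum is $o_P(1)$. In the limit, a column is therefore selected exactly when its score exceeds $\tau$ in absolute value, and $W_1,\dots,W_p$ are independent and identically distributed.

We now let $p\to\infty$ in this limiting model. Put

$$
\kappa=\mathbb P\{|N(0,1/2)|>\tau\}^2\sim e^{-2\tau^2}/(\pi\tau^2).
$$

Then $\kappa\to0$ and $p\kappa\to\infty$. Since $\beta=0$, the FDR is the probability of selecting anything.

*Setting (a).* One half of every split omits row $j$, and the score of knockoff $j$ on that half is zero. Hence $\Pi_{j+p}=0$ and $W_j\ge0$. Also $\mathbb P(W_j>0)\ge\kappa$. With probability tending to one, at least $1/q$ statistics are positive, and all of them are selected.

*Setting (b).* We have $\Pi_j=1$ exactly when every split separates rows $2j-1$ and $2j$ and both errors exceed $\sqrt2\tau$ in absolute value. This has probability $2^{-L}\kappa$. Consequently,

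$$
\mathbb P(W_j=1)\ge2^{-L}\kappa(1-L\kappa).
$$

The event $W_j=-1$ requires $\big||z|-|\xi_l|\big|>2\tau$ for all $l$. Because $L\ge2$, either $|z|>2\tau+\max_l|\xi_l|$, or two of $z,\xi_1,\dots,\xi_L$ exceed $2\tau$ in absolute value. Let $\varphi$ be the standard normal density. Using $\mathbb P(|\xi_l|<u)\le u$,

$$
\mathbb P(W_j=-1)\le2\int_0^\infty\varphi(2\tau+u)u^L\,du+O(e^{-4\tau^2})
\le\frac{2\varphi(2\tau)L!}{(2\tau)^{L+1}}+O(e^{-4\tau^2})=o(\kappa).
$$

Thus $(1+\#\{W_j=-1\})/\#\{W_j=1\}\to0$ in probability, and the threshold $t=1$ qualifies.

Su et al. (2023) print strict inequalities in the two counts. This does not affect (b). With probability tending to one some $|W_j|$ lies in $(0,1)$, and the largest such value gives the same counts. ∎

### S.2 Proof of Theorem 2

Let $N'=N_j\cap\mathcal Z^\perp$. The vectors $P_{\mathcal Z}^\perp(1_I\circ X_k^*)$, for $I\in\mathcal I$ and $k\ne j$, span $N'$. Hence $T_{-j}$ and $P_{N'}y$ determine each other.

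Let $\mathbb P_0$ be the law under which the mean of $y$ is $X\beta+Z\theta-\beta_jX_j^*$. This law belongs to the model and has $j$th coefficient zero. Exchanging $T_j$ and $\widetilde T_j$ fixes $T_{-j}$, so validity gives

$$
\mathbb P_0(W_j>0\mid P_{N'}y)\le1/2\quad\text{almost surely}.
$$

Conditionally on $P_{N'}y$, the remainder of $y$ is isotropic Gaussian under both $\mathbb P$ and $\mathbb P_0$. The two means differ by $\beta_jP_{N_j}^\perp X_j$, which has length $|\beta_j|\rho_j$. The event $\{W_j>0\}$ is a randomized test of conditional level at most $1/2$. By the Neyman–Pearson lemma, its conditional power is at most $\Phi(|\beta_j|\rho_j/\sigma)$. The laws of $P_{N'}y$ under $\mathbb P$ and $\mathbb P_0$ are equivalent, so we may integrate this bound.

If $\nu_j=0$, then $T_{-j}$ determines $y^*$, and $T_j=\Lambda T_{-j}$ for a fixed linear map $\Lambda$. Validity forces $\widetilde T_j=\Lambda T_{-j}=T_j$ almost surely under $\mathbb P_0$. The same holds under $\mathbb P$, because the two laws of $y$ are equivalent and the scheme is the same. Antisymmetry then gives $W_j=0$. ∎

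### S.3 Proof of Theorem 3

We use the partition theorem of Edmonds (1965). A finite family of vectors can be partitioned into $c$ linearly independent subfamilies if and only if $|B|\le c\operatorname{rank}(B)$ for every subfamily $B$.

**Lemma 1.** *Let $L\ge24$ and $K+25\le b\le p$. With probability at least $1-\delta(b)$ over the splits, for almost every $X$ and every set $A$ of $b$ features,*

$$
\dim N(A)\ge\min\{n,\ K+(L+1)(b-K)\}.
$$

*Proof.* Put $c=b-K$ and $D=L+1$. First consider coin splits, for which the vectors $\alpha_i=(1,w_{1i},\dots,w_{Li})$ are independent and uniform on $\{1\}\times\{\pm1\}^L$.

We bound the probability that $Dc$ such vectors cannot be partitioned into $c$ independent sets. By the partition theorem, this requires that for some $1\le r\le L$, there are $rc$ vectors lying in the span of $r$ of them.

A subspace of dimension at most $r$ contains at most $2^{r-1}$ points of $\{1\}\times\{\pm1\}^L$, since those points are determined by $r-1$ of their last $L$ coordinates (compare Odlyzko, 1988). With $k=D-r$, the probability for a given $r$ is therefore at most

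$$
\binom{Dc}{rc}\binom{rc}{r}2^{-kr(c-1)} .
$$

We have $ex\le2^{x/4}$ for $x\ge25$, and $\max(r,k)\ge D/2$. Hence

$$
\binom{Dc}{rc}\le(eD)^{c\min(r,k)}\le2^{rkc/2},\qquad \binom{rc}{r}\le(ec)^r\le2^{rkc/4}.
$$

Since $rk\ge L$, the sum over $r$ is at most $L\,2^{-L(c/4-1)}\le2^{-Lc/6}$.

Choose a set $J$ of $K$ rows for which $Z(J)$ is invertible. Apply the bound to the first $Dc$ rows of $J^c$, adding independent dummy vectors if there are too few. Outside an event of probability $2^{-Lc/6}$, we obtain disjoint sets $B_1,\dots,B_c\subset J^c$ of total size $\min(n-K,Dc)$, each indexing linearly independent vectors $\alpha_i$. Balanced splits are coin splits conditioned on an event of probability at least $(n+1)^{-L}$. This accounts for the extra factor in $\delta(b)$.

Every vector on $J^c$ extends to a vector in $\mathcal Z^\perp$. For $m\le c$, choose the $m$th column of $X^*$ indexed by $A$ to equal $1_{B_m}$ on $J^c$. Its products with $V$, restricted to $J^c$, span $\mathbb R^{B_m}$. These $c$ columns thus give dimension at least $\min(n-K,Dc)$.

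The resulting space contains $\mathcal Z$, and $1\in V$. We can therefore choose each of the remaining $K$ columns in $\mathcal Z^\perp$ to raise the dimension by at least one, until it reaches $n$. So the claimed bound holds for one $X$. The relevant minor is then a nonzero polynomial in $X$, and the bound holds almost everywhere. The event on the splits does not depend on $A$. ∎

*Part (a).* Apply Lemma 1 with $b=p-1$, and note that $\dim N_j\le K+(L+1)(p-1)$.

*Part (b).* By Lemma 1, the scores of any $b$ features determine $y^*$. Call an array *feasible* if it equals $T(y)$ for some $y$. Two feasible arrays that agree on $b$ features are equal.

Consider the arrays formed by taking one member from each unordered pair $\{T_j,\widetilde T_j\}$. Among any three of them, two agree at each feature, so some two agree on at least $\lceil p/3\rceil=b$ features. At most two of these arrays are therefore feasible.

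Pick a feasible one uniformly at random, and set $W=0$ if there is none. When $T_j\ne\widetilde T_j$, set $W_j=1$ if the chosen array contains $T_j$, and $W_j=-1$ otherwise. When $T_j=\widetilde T_j$, set $W_j=0$. The choice depends only on the unordered pairs, so $W$ is antisymmetric.

The true array $T$ is feasible, and it is chosen with conditional probability at least $1/2$. In that case no $W_j$ is negative. Knockoff+ then makes a selection whenever at least $1/q$ of the pairs have distinct members. ∎

### S.4 Proof of Theorem 4

Direct multiplication gives

$$
\Delta^\top\Delta=2S,\qquad \Delta^\top X^*=S,\qquad \Delta\perp N_0 .
$$

Hence $H_j=I_n-\Delta_j\Delta_j^\top/s_j$ is an orthogonal reflection. It fixes $N_0$ pointwise, and it fixes $X_k^*$ and $\Delta_k$ for $k\ne j$. It exchanges $X_j^*$ and $X_j^*-\Delta_j$.

With $u_{Ik}=P_{\mathcal Z}^\perp(v_I\circ X_k^*)\in N_0$, we have

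$$
T_{Ik}=(\pi_IX_k^*+u_{Ik})^\top y,\qquad \widetilde T_{Ik}=\{\pi_I(X_k^*-\Delta_k)+u_{Ik}\}^\top y .
$$

Replacing $y$ by $H_jy$ therefore exchanges $T_j$ and $\widetilde T_j$ and changes no other score. If $\beta_j=0$, then $H_j$ fixes $X\beta+Z\theta$, so $H_jy\overset d=y$. This proves validity.

Each $G_I$ is invariant under the exchanges, so the statistic of Algorithm 1 is antisymmetric and the FDR bound follows. The last assertion follows from $\Delta_j^\top y\sim N(s_j\beta_j,\,2s_j\sigma^2)$.

We also verify the claims in Step 3. The mean of $R_I$ follows from $\mathbb Ey^*=X^*\beta$ and $\mathbb E\Delta^\top y=S\beta$. Since $P_{N_0}^\perp(1_I\circ X^*a)=\pi_IX^\circ a$ for every $a\in\mathbb R^p$,

$$
\Sigma_I\succeq\pi_I^2Q. \tag{S.1}
$$

The eigenvalues of $G_I$ are those of $\pi_IS$ and of $2\Sigma_I-\pi_IS$. Both matrices are positive definite when $0\prec S\prec2\pi_IQ$. ∎

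### S.5 Proof of Theorem 5

We use the matrix Rademacher inequality (Tropp, 2015, Theorem 4.1.1). Let $A_i$ be fixed matrices with at most $n$ rows and columns, let $\epsilon_i$ be independent random signs, and put $v=\max\{\|\sum A_iA_i^\top\|,\|\sum A_i^\top A_i\|\}$. Then

$$
\mathbb P\Big\{\Big\|\sum\epsilon_iA_i\Big\|\ge t\Big\}\le2n\,e^{-t^2/(2v)}. \tag{S.2}
$$

By integration, the $L^k$ norm of $\|\sum\epsilon_iA_i\|$ is at most $C\sqrt{kv}$ for $k\ge\log n$. In this subsection $C$ denotes an absolute constant.

**Lemma 2.** *Let $E$ have orthonormal columns and rows $\phi_1,\dots,\phi_n$ with $\|\phi_i\|^2\le\eta$. Let $P$ be a fixed orthogonal projection, let $u$ be a fixed vector with $\|u\|\le1$, and put $D=\operatorname{diag}(\epsilon)$. Each of the following holds with probability at least $1-n^{-4}$:*

$$
\|E^\top Du\|^2\le C\eta\log n,\qquad \lambda_{\min}(E^\top DPDE)\ge\min_iP_{ii}-C\sqrt\eta\log n .
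$$

*Proof.* The first bound is (S.2) with $A_i=u_i\phi_i$, for which $v\le\eta$.

For the second, write

$$
E^\top DPDE=\sum_iP_{ii}\phi_i\phi_i^\top+M,\qquad M=\sum_{i\ne m}\epsilon_i\epsilon_mP_{im}\phi_i\phi_m^\top .
$$

The first sum is at least $(\min_iP_{ii})I$. For $M$ we use the standard decoupling argument. If $B$ is a uniformly random subset of $[n]$, then $M=4\mathbb E_BM_B$, where

$$
M_B=\sum_{i\in B}\epsilon_i\phi_ig_i^\top,\qquad g_i=\sum_{m\notin B}P_{im}\epsilon_m\phi_m .
$$

The matrix with rows $g_i^\top$ is $P\operatorname{diag}(\epsilon\circ1_{B^c})E$, which has norm at most one. Conditionally on the signs outside $B$, the variance parameter of $M_B$ is thus at most $\max\{\eta,\max_i\|g_i\|^2\}$.

Take $k=\lceil4\log n\rceil$. Since $\sum_mP_{im}^2\le1$, each $\|g_i\|$ has $L^k$ norm at most $C\sqrt{k\eta}$. Their maximum satisfies the same bound up to the factor $n^{1/k}\le e$. Hence $\|M_B\|$, and by convexity $\|M\|$, has $L^k$ norm at most $Ck\sqrt\eta$. Markov's inequality completes the proof. ∎

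We may assume $\delta<1-\gamma$. It suffices to prove the theorem with $\delta+o(1)$ in place of $\delta$.

Let $F$ be an orthonormal basis of the column space of $X^*$, and put $Y_l=\operatorname{diag}(w_l)F$. Let $P_l$ project onto the orthogonal complement of the columns of $Y_1,\dots,Y_l$, with $P_0=I_n$. Note that $1/n\le h\le\eta$, so $L\le n$.

*Step 1: One split.* Put $M_l=Y_l^\top P_{l-1}Y_l$. When $M_l$ is invertible,

$$
P_l=P_{l-1}-P_{l-1}Y_lM_l^{-1}Y_l^\top P_{l-1}.
$$

Let $u_{li}$ be $P_{l-1}e_i$ normalized to unit length, or zero if that vector vanishes, and put $\zeta_{li}=\|Y_l^\top u_{li}\|^2$. Then

$$
(P_l)_{ii}\ge(P_{l-1})_{ii}\Big(1-\frac{\zeta_{li}}{\lambda_{\min}(M_l)}\Big),\qquad \mathbb E(\zeta_{li}\mid w_1,\dots,w_{l-1})\le h. \tag{S.3}
$$

*Step 2: All splits.* Put $m_l=1-\delta-lh$, so that $m_l\ge m:=1-\delta-\gamma>0$. Put $a=Ch\log n$. With probability $1-O(n^{-2})$, the following hold for all $l\le L$ and $i\le n$:

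1. $\lambda_{\min}(M_l)\ge\min_i(P_{l-1})_{ii}-C\sqrt h\log n$;
2. $\zeta_{li}\le a$;
3. $\sum_{k\le l}\zeta_{ki}/m_{k-1}\le\sum_{k\le l}h/m_{k-1}+\delta/4$.

The first two statements follow from Lemma 2, applied conditionally on the earlier splits. For the third, apply Azuma's inequality to the variables $(\zeta_{ki}\wedge a)/m_{k-1}$, centered at their conditional means. The increments are bounded by $a/m$, and $La^2\le C^2h\log^2n=o(1/\log n)$. Each failure probability is therefore eventually below $n^{-4}$.

On this event we show by induction that, for large $n$,

$$
\min_i(P_l)_{ii}\ge e^{\delta/2}m_l. \tag{S.4}
$$

This holds for $l=0$. Suppose it holds up to $l-1$. By statement 1, $\lambda_{\min}(M_k)\ge m_{k-1}$ for all $k\le l$. We use (S.3), the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$, and the bound $h/m_{k-1}\le\log(m_{k-1}/m_k)$. Together they give

$$
\log(P_l)_{ii}\ge-\Big(1+\frac am\Big)\Big(\log\frac{m_0}{m_l}+\frac\delta4\Big)\ge\log\frac{m_l}{m_0}-\frac\delta2 .
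$$

Since $m_0\le e^{-\delta}$, this proves (S.4). In particular, $\min_i(P_L)_{ii}\ge m$.

*Step 3: From the diagonal to a subspace.* Let $\epsilon$ be a fresh vector of independent signs, and put $D=\operatorname{diag}(\epsilon)$. Replacing every $w_l$ by $\epsilon\circ w_l$ preserves the joint law of the splits and replaces $P_L$ by $DP_LD$. Hence $P_L\overset d=DP_LD$.

Apply Lemma 2 conditionally on $P_L$, with $E$ an orthonormal basis of the column space of $[X,Z]$. With probability tending to one,

$$
\|P_Lx\|^2\ge(m-o(1))\|x\|^2\quad\text{for all }x\text{ in that column space}.
$$

For $u\in\mathbb R^p$, the orthogonality of $X^*$ and $Z$ now gives

$$
u^\top Qu=\min_\vartheta\|P_L(X^*u-Z\vartheta)\|^2\ge(m-o(1))\,u^\top\Sigma u .\qquad∎
$$

### S.6 Proof of Corollary 1

The assumptions imply $L\to\infty$ and $(L+1)(p-1-K)=(\gamma+o(1))n$. Part (a) follows from Theorems 2 and 3(a).

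For (b), Theorem 3(a) gives $\nu_j=(1-\gamma+o(1))n$ for all $j$, with probability tending to one. Chi-squared tail bounds and a union bound give the assertion about $\rho_j^2$.

Next, $\Sigma$ is Wishart with $n-K$ degrees of freedom, so $\|\Sigma/n-I_p\|\to0$ in probability. Each row of $X^*$ is $N(0,cI_p)$ for some $c\le1$. Since $p\gg\log n$, it follows that $h\le(1+o_P(1))p/n$. Also $\eta$ is at most $h$ plus the leverage of $Z$. Theorem 5, applied conditionally on $X$, yields

$$
\lambda_{\min}(Q)\ge(1-\gamma-o_P(1))n .
$$

Finally, $N_j\subset N_0+\operatorname{span}\{X_k^*:k\ne j\}$. Hence $\rho_j^2\ge1/(Q^{-1})_{jj}\ge\lambda_{\min}(Q)$, which gives the matching upper bound. ∎

### S.7 Proof of Theorem 6

Fix a half $I$, and write $G_I^{-1}R_I=(\hat b,\tilde b)$. This vector is Gaussian with mean $(\beta,0)$. By (S.1),

$$
M:=2\Sigma_I-S/2\succeq\Sigma_I\succeq(\lambda/4)I_p .
$$

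Let $B=P_{\mathcal Z}^\perp\operatorname{diag}(1_I)X^*$. Then $B^\top B\preceq\Sigma_I$ and $B^\top\Delta=S/2$, and

$$
\hat b-\tilde b=S^{-1}\Delta^\top y,\qquad \hat b+\tilde b=M^{-1}(2B-\Delta/2)^\top y .
$$

The first vector has covariance $(4\sigma^2/\lambda)I_p$. The second has covariance

$$
\sigma^2M^{-1}(4B^\top B-S/2)M^{-1}\preceq4\sigma^2M^{-1}\preceq(16\sigma^2/\lambda)I_p .
$$

Every coordinate of $(\hat b,\tilde b)$ thus has standard deviation at most $3\sigma/\sqrt\lambda$. It deviates from its mean by more than $\tau$ with probability at most $(4Lp)^{-2}$.

There are $4Lp$ coordinates over all the halves. With probability at least $1-1/(4Lp)$, every half therefore selects exactly the non-null original features. Then $W_j=1$ for non-null features and $W_j=0$ otherwise. Since at least $1/q$ features are non-null, knockoff+ selects exactly these. ∎

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

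Barber, R. F. and Candès, E. J. (2019). A knockoff filter for high-dimensional selective inference. *Ann. Statist.* 47, 2504–2537.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Dai, R. and Barber, R. F. (2016). The knockoff filter for FDR control in group-sparse and multitask regression. *Proc. ICML*.

Edmonds, J. (1965). Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards* 69B, 67–72.

Freestone, J., Tarr, G., Muller, S. and Keich, U. (2026). Response-guided knockoffs for prespecified directional FDR control in linear models. arXiv:2608.29083.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48, 3021–3042.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

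Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72, 417–473.

Nir, R. and Keinan, G. (2026). Select-then-Knock: Multi-split feature selection for compact biomarker nomination. arXiv:2611.37993.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 124–133.

Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. *J. R. Stat. Soc. B* 86, 122–154.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75, 55–80.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50, 252–276.

Su, H., Yuan, P., Sun, Q., Yi, M. and Li, G. (2023). Stab-GKnock: Controlled variable selection for partially linear models using generalized knockoffs. arXiv:2311.15982.

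Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Yuan, P., Feng, S. and Li, G. (2022). Revisiting feature selection for linear models with FDR and power guarantees. *J. Korean Statist. Soc.* 51.
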